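\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\qed}{\hfill$\blacksquare$}
\def\R{{\bf R}}
\def\T{{\rm T}}
\def\diag{{\rm diag}}

\title{The Implemented Arc-Search Method for Constrained LQR Design
Can Need Order $n\log(1/\epsilon)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang's arc-search interior-point method treats LQR design with saturating actuators as a
convex quadratic program in $n$ box-constrained variables. Its $O(\sqrt n\log(1/\epsilon))$
iteration bound was proved for a fixed short step, whereas the implemented algorithm uses an
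adaptive step that is meant to be longer. We show that the bound does not survive this change.
For large $n$ and $\exp(-\sqrt n)\le\epsilon\le n^{-3}$, the implemented algorithm takes
$\Theta(n\log(1/\epsilon))$ iterations in the worst case, where the initial duality gap is at
most $1/\epsilon$ and the algorithm's positivity margin is at most $\epsilon/2$. The lower bound
is attained by an LQR problem with one input, four states, and horizon $n$. A sampled servo with
two states already forces $\Omega(n)$ iterations while the gap changes by a constant factor.
In both examples the data depend on the horizon and the running weights are small.
A one-line change of the step size restores the $O(\sqrt n\log(1/\epsilon))$ bound. On the
four-state example, in the same range of $\epsilon$, this order is optimal among all step size
rules that keep the arcs in the method's neighborhood of the central path.
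\end{abstract}

\section{Introduction}

Actuators saturate, and a linear quadratic regulator that respects their limits has to be computed
by quadratic programming. Interior-point methods have long been used for this purpose
\cite{wright93,rwr98}. In model predictive control the computation must finish within one
sampling period, so the worst-case number of iterations is a design specification.
When only the inputs are bounded, elimination of the states leaves a quadratic program over a box,
for which a well-centered starting point can be written down. Yang \cite{yang13} used this fact to
build an arc-search method, which follows the central path along ellipses as in \cite{yang11} and
recenters as in \cite{mty93}. The same fact underlies recent execution-time certificates for
predictive control \cite{wb25,wcbd25}.

Two algorithms are given in \cite{yang13}. Algorithm 5.1 there has the fixed step size
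$0.19/\sqrt n$, and it is proved to need $O(\sqrt n\log(1/\epsilon))$ iterations.
Algorithm 7.2 is presented as its practical implementation, and it is the one that was coded and
tested. Its step size is the smallest of three numbers, which protect positivity, proximity to the
central path, and the decrease of the duality gap. The stated aim is to take a larger step at each
iteration and keep the complexity guarantee. One would therefore expect
$O(\sqrt n\log(1/\epsilon))$ iterations at worst, and perhaps far fewer for a plant of low order.

Known lower bounds leave this expectation intact. For linear programming, Todd and Ye \cite{ty96}
showed that $\Omega(n^{1/3})$ iterations can be needed to reduce the gap by a constant factor.
Deza, Nematollahi, and Terlaky \cite{dnt08} came within logarithmic factors of $\sqrt n$
iterations by adding redundant constraints to a Klee--Minty cube. Mut and Terlaky \cite{mt14}
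obtained every exponent below $1/2$ for a constant reduction of the gap by a variant of the method
of \cite{mty93}. The exponential bound of Allamigeon, Benchimol, Gaubert, and Joswig \cite{abgj18}
involves a reduction of the gap by exponentially many digits. These results rest on the shape of
the central path, and shape alone cannot force more iterations than the short-step method takes.
For quadratic programs with an M-matrix and nonnegativity constraints, adaptive steps even lower
the exponent to $1/3$ \cite{vladu25}. Closer in spirit to our work are the examples of Cartis
\cite{cartis09} and of Salahi, Peng, and Terlaky \cite{spt07}, on which Mehrotra-type heuristics
fail to converge or take very small steps.

In this paper, we will determine the worst-case order of the implemented algorithm for large $n$
and $\exp(-\sqrt n)\le\epsilon\le n^{-3}$. It is $n\log(1/\epsilon)$, provided that the initial gap
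is at most $1/\epsilon$ and the positivity margin $\sigma$ of the algorithm is at most
$\epsilon/2$. Thus the adaptive step can be slower, by a factor of order $\sqrt n$, than the fixed
step it was meant to improve. We will give two single-input LQR problems. The first is the servo
$1/(s(s+1))$ with identity terminal weight, and it needs $\Omega(n)$ iterations. The second has
four states and needs $\Omega(n\log(1/\epsilon))$ iterations. Their matrices and initial states
depend on the horizon $n$, and their running weights are positive but small.
We will also repair the step size. The second example shows that, in the same range of $\epsilon$,
no rule that keeps the arcs in the prescribed neighborhood beats the repaired order
$\sqrt n\log(1/\epsilon)$.

In both examples the central control is close to bang-bang. As the gap falls by a constant factor,
a switching time moves across order $\sqrt n$ sampling instants, and the central path turns a sharp
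corner at each of them. No ellipse can round such a corner, so the algorithm must stop inside it.
There the third step size restriction is of order $1/n$, and leaving the corner takes order
$\sqrt n$ iterations. The use of many constraints to press a central path into corners comes from
\cite{dnt08}, and counting the pieces of an arbitrary curve in a neighborhood of the path is the
viewpoint of \cite{abgj18}. What we add is the realization by plants of fixed order, and a lower
bound on the second derivative that holds at every point of the neighborhood near a corner.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the upper bound.
Section 4 defines the examples, and Section 5 describes the corners of their central paths.
Section 6 proves the lower bounds. Section 7 repairs the step size, and Section 8 concludes.
The longer calculations are collected in the appendix.

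\section{Notations and Technical Lemmas}

We follow the notation of \cite{yang13}. The vector of ones is $e$, the Euclidean norm is
$\|\cdot\|$, the element-wise product is $\circ$, and quotients of vectors are element-wise.
Arithmetic is exact. We write $u\lesssim w$ if $u\le Cw$ for an absolute constant $C>0$, and
$u\asymp w$ if $u\lesssim w\lesssim u$. The problem is
\begin{equation}
\min\ \tfrac12x^\T Hx+c^\T x\quad\mbox{subject to}\quad -e\le x\le e,
\label{QP}
\end{equation}
with $x\in\R^n$ and $H$ positive semidefinite. Put $y=e-x$, $z=e+x$, $p=(y,z)$, and
$\omega=(\lambda,\gamma)$. A point $(x,p,\omega)$ is strictly feasible if $(p,\omega)>0$ and
$\gamma-\lambda=Hx+c$. Its duality gap and its proximity are
\[
\mu=\frac{p^\T\omega}{2n},\qquad \delta=\frac{\|p\circ\omega-\mu e\|}{\mu}.
\]
The set ${\cal N}_2(\beta)$ consists of the strictly feasible points with $\delta\le\beta$.
Throughout, $\theta=0.19$.

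All directions are solutions of
\begin{equation}
H\Delta x=\Delta\gamma-\Delta\lambda,\qquad \Delta p=(-\Delta x,\Delta x),\qquad
\omega\circ\Delta p+p\circ\Delta\omega=\rho .
\label{newton}
\end{equation}
The choice $\rho=p\circ\omega$ gives the first derivative $(\dot x,\dot p,\dot\omega)$, the choice
$\rho=-2\dot p\circ\dot\omega$ gives the second derivative $(\ddot x,\ddot p,\ddot\omega)$, and
$\rho=\mu e-p\circ\omega$ gives the corrector. Elimination of the multipliers yields
\begin{equation}
(H+D)\dot x=\gamma-\lambda,\qquad
(H+D)\ddot x=-2D\dot x+2\,\Theta\circ\dot x\circ\dot x,
\label{reduced}
\end{equation}
where $D=\diag(D_i)$ and
\[
D_i=\frac{\lambda_i}{y_i}+\frac{\gamma_i}{z_i},\qquad
\Theta_i=\frac{\gamma_i}{z_i^2}-\frac{\lambda_i}{y_i^2}.
\]
The first lemma is standard.

\begin{lemma}\label{basic}
At a strictly feasible point with $\delta<1$, let $E=\sum_j\rho_j^2/(p_j\omega_j)$.
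The solution of (\ref{newton}) satisfies $\Delta p^\T\Delta\omega=\Delta x^\T H\Delta x$ and
\[
\Bigl\|\frac{\Delta p}{p}\Bigr\|^2+\Bigl\|\frac{\Delta\omega}{\omega}\Bigr\|^2
\le\frac{E}{(1-\delta)\mu},\qquad
0\le\Delta p^\T\Delta\omega\le\frac E4,\qquad
\|\Delta p\circ\Delta\omega\|\le2^{-3/2}E .
\]
Moreover, $E=2n\mu$ for the first derivative, $E\le2n^2\mu/(1-\delta)$ for the second derivative,
and $E\le\delta^2\mu/(1-\delta)$ for the corrector.
\end{lemma}
\begin{proof}
Let $u=\sqrt{\omega/p}\circ\Delta p$ and $w=\sqrt{p/\omega}\circ\Delta\omega$. Then $\|u+w\|^2=E$
and $u^\T w=\Delta x^\T H\Delta x\ge0$. Hence $\|u\|^2+\|w\|^2\le E$, $4u^\T w\le E$, and
$\|u\circ w\|\le2^{-3/2}E$, the last by \cite[page 88]{wright97}. The remaining claims follow from
$p_j\omega_j\ge(1-\delta)\mu$, using $\|\dot p\circ\dot\omega\|\le n\mu/\sqrt2$ for the second
derivative. \qed
\end{proof}

The second lemma will show that an ellipse cannot follow a long piece of a hyperbola.

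\begin{lemma}\label{product}
Let $u$ and $w$ be functions on a closed subinterval of $[0,\pi/2]$. If both are affine, or both
are linear combinations of $1$, $\sin\alpha$, and $\cos\alpha$, then
$\max|u|\cdot\max|w|\lesssim\max|uw|$.
\end{lemma}
\begin{proof}
For polynomials of degree at most two on $[0,1]$, this follows from compactness of the unit sphere,
because a product of nonzero polynomials is nonzero. An affine substitution gives the same constant
on any interval. In the trigonometric case put $\tau=\tan(\alpha/2)$. Then $(1+\tau^2)u$ and
$(1+\tau^2)w$ are polynomials of degree at most two in $\tau$, and $1\le1+\tau^2\le2$. \qed
\end{proof}

\section{The Arc-Search Algorithm and Its Step Size}

We first state the method of \cite{yang13} with the step size left open. The starting point lies in
${\cal N}_2(\theta)$ by \cite[Section 7.2]{yang13}. The stopping test is that of
\cite[Algorithm 7.2]{yang13}, whose feasibility residuals vanish in exact arithmetic.

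\begin{algorithm}\label{algo} {\bf (Arc search)}\\*
Data: $H\ge0$, $c$, $\epsilon\in(0,1)$. Start from $x=0$, $\lambda=\mu^0e-c/2$,
$\gamma=\mu^0e+c/2$, where $\mu^0=4(1+\|c\|^2)$.\\
{\bf while} $\mu>\epsilon\max\{1,|x^\T(Hx+c)|\}$
\begin{itemize}
\item[] Step 1: Compute the first and second derivatives.
\item[] Step 2: Choose $\alpha\in[0,\pi/2]$, put $s=\sin\alpha$, and move to
\[
(x,p,\omega)-(\dot x,\dot p,\dot\omega)\sin\alpha+(\ddot x,\ddot p,\ddot\omega)(1-\cos\alpha).
\]
The arc from angle $0$ to angle $\alpha$ must lie in ${\cal N}_2(2\theta)$.
\item[] Step 3: Compute the corrector at the new point and add it.
\end{itemize}
{\bf end (while)}
\end{algorithm}

A {\it run} is an execution of this algorithm with any permitted choice of the angles.
Let $\mu(\alpha)$ be the gap after Step 2, and define
\[
\nu=\frac{\ddot x^\T H\ddot x}{2n\mu}.
\]
Descent is certified in \cite{yang13} by the following consequence of its Lemma 5.5:
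\begin{equation}
\mu(\alpha)\le\mu\bigl(1-s+\nu(s^2+s^4)\bigr).
\label{cert}
\end{equation}
The {\it implemented algorithm} \cite[Algorithms 7.1 and 7.2]{yang13} has a positivity margin
$\sigma\in(0,\epsilon)$, equal to $\epsilon/100$ in the reported test. It takes
\begin{equation}
s=\min\{s_1,s_2,s_3\},
\label{rule}
\end{equation}
where the three numbers are as follows.
\begin{itemize}
\item $s_1$ is the positive root of $\mu(1-s)-\frac{\dot p^\T\dot\omega}{2n}(s^2+s^4)=\sigma$.
\item $s_2$ is the proximity bound called $\sin(\check\alpha)$ in \cite{yang13}. We need only two
facts about it: $s_2\ge\theta/\sqrt n$, and the arc stays in ${\cal N}_2(2\theta)$ while
$\sin\alpha\le\min\{s_1,s_2\}$ \cite[Lemmas 5.7 and 5.9, Section 7.3]{yang13}.
\item $s_3$ minimizes the right side of (\ref{cert}) over $[0,1]$. It is the largest $s\in[0,1]$
with $\nu(2s+4s^3)\le1$.
\end{itemize}
We call a run {\it guarded} if $\nu s\le1$ in every iteration. The implemented algorithm is guarded.
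So is every rule that accepts a step only when the right side of (\ref{cert}) is at most $\mu$.

The next two lemmas bound the effect of a corrector and of a short arc.

\begin{lemma}\label{corrector}
Apply the corrector at a point with proximity $\delta\le2\theta$ and gap $\mu$. The whole segment
lies in ${\cal N}_2(2\theta)$, and along it each $\log p_j$ changes by at most $5\delta$. The end
point has proximity at most $\delta/4$ and gap at most $(1+0.03/n)\mu$.
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

\begin{lemma}\label{short}
Let Step 2 start at a point with proximity $\delta\le\theta$, and let $s\sqrt n$ be smaller than a
suitable absolute constant. Along the arc each $\log p_j$ changes by $O(s\sqrt n)$, and the end point
has proximity at most $2\delta+O(s\sqrt n)$.
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

\begin{theorem}\label{upper}
If $\sigma\le\epsilon/2$, the implemented algorithm stops after at most
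$\lceil16\,n\log(\mu^0/\epsilon)\rceil$ iterations on every problem (\ref{QP}).
\end{theorem}
\begin{proof}
Before termination $\mu>\epsilon\ge2\sigma$. Lemma \ref{basic} gives
$\dot p^\T\dot\omega/(2n)\le\mu/4$, and so $s_1\ge0.4$. It also gives
$\nu\le n/(4(1-\theta))\le n/3$, and so $s_3\ge1/(2n)$. Hence $s\ge\theta/n$.
For $s\le s_3$ we have $\nu(s+s^3)\le1/2$. By (\ref{cert}) and Lemma \ref{corrector}, the gap $\mu^+$
of the next iterate satisfies
\begin{equation}
\mu^+\le\mu\,(1-s/2)(1+0.03/n).
\label{descent}
\end{equation}
Therefore $\mu^+\le(1-0.065/n)\mu$, and the bound follows. \qed
\end{proof}

\section{Two Constrained LQR Design Examples}

Consider a single-input plant ${\bf x}_{t+1}=A{\bf x}_t+B{\bf u}_t$ with $|{\bf u}_t|\le1$,
horizon $n$, and cost
\[
\tfrac12{\bf x}_n^\T P{\bf x}_n+\tfrac12\sum_{t=0}^{n-1}
\bigl({\bf x}_t^\T Q{\bf x}_t+R{\bf u}_t^2\bigr).
\]
We number the inputs backward, $x_i={\bf u}_{n-1-i}$ for $0\le i<n$, which has no effect on the
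algorithm. Then ${\bf x}_n=A^n{\bf x}_0+\sum_iA^iBx_i$. Eliminating the states as in
\cite[Section 3]{yang13} gives a problem (\ref{QP}).

Let $K$ be a large constant, and put
\[
h=\frac{K}{\sqrt n},\qquad q=\exp(-h),\qquad Q=\eta I,\qquad R=\eta,
\]
where $\eta>0$ is small. We choose $K$ first, and we always assume that $n$ is large in terms of $K$.
The constants in $\lesssim$ and $\asymp$ do not depend on $K$. The symbol $C_K$ denotes positive
constants that may depend on $K$. Each example comes with a set ${\cal K}$ of indices and a gap
$\epsilon_0$ down to which it will be analyzed.

\medskip\noindent{\bf Example I.} Let
\[
A=\diag(1,q),\qquad B=(h,h)^\T,\qquad P=I,\qquad {\bf x}_0=(-nh-\tfrac12,\,0)^\T .
\]
Up to a scaling of the second state by $1+O(h)$, this is the modal form of the servo $1/(s(s+1))$,
sampled with period $h$. Put
\[
\ell_i=h,\qquad d_i=hq^i,\qquad \xi_1=-\tfrac12-he^\T y,\qquad \xi_2=d^\T x .
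\]
Then ${\bf x}_n=(\xi_1,\xi_2)^\T$. Let ${\cal K}=\{k:0\le k\le1/(25h)\}$ and $\epsilon_0=n^{-3}$.

\medskip\noindent{\bf Example II.} Put
\[
\ell_i=h\bigl(q^i-1+(-1)^i\bigr),\qquad d_i=hq^{2i},\qquad
\xi_1=\ell^\T z,\qquad \xi_2=1+d^\T z .
\]
Let
\[
A=\diag(1,-1,q,q^2),\quad B=he,\quad
{\bf x}_0=\bigl(-\ell^\T e,\,0,\,0,\,q^{-2n}(1+d^\T e)\bigr)^\T,
\]
\[
P=M^\T M+\eta I,\qquad M=\begin{bmatrix}-1&1&1&0\\0&0&0&1\end{bmatrix}.
\]
Then $M{\bf x}_n=(\xi_1,\xi_2)^\T$. Let ${\cal K}=\{k\mbox{ even}:0\le k\le n/2\}$ and
$\epsilon_0=\exp(-\sqrt n)$.

\medskip
In both examples $P$, $Q$, and $R$ are positive definite, as required in \cite{yang13}. We denote the
data of the resulting problem (\ref{QP}) by $H_\eta$ and $c_\eta$. The {\it limit problem} is the one
with $\eta=0$. Let $L$ be the $2\times n$ matrix with rows $\ell^\T$ and $d^\T$. Up to a constant,
the limit problem has objective $\frac12\|\xi\|^2$. Its Hessian is $H_0=L^\T L$ and its gradient is
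$g=L^\T\xi$. Define
\[
\phi=\frac{-\xi_1}{\max\{\xi_2,1/4\}},\qquad \phi_i=\frac{d_i}{\ell_i}.
\]
The function $\phi$ is continuous in $x$, and $\phi>1$ at $x=0$. When $\xi_2\ge1/4$,
\begin{equation}
g_i=\xi_2\ell_i(\phi_i-\phi).
\label{grad}
\end{equation}
Thus the force on the $i$th input changes sign when $\phi$ passes the threshold $\phi_i$.
We have $\phi_i=q^i$, except for odd $i$ in Example II, where $\phi_i=-q^{2i}/(2-q^i)$.
In all cases $|\phi_i|\le1$.

\section{Corners of the Central Path}

We study the limit problem on a set that is wider than ${\cal N}_2(2\theta)$. Let ${\cal W}$ consist
of the tuples $(x,p,\omega,\mu)$ such that $(x,p,\omega)$ is strictly feasible for the limit problem
and
\[
\mu/2\le p_j\omega_j\le3\mu/2\qquad\mbox{for all } j .
\]
In ${\cal W}$, the number $\mu$ need not be exactly the gap. For $k\in{\cal K}$ write $a=q^k=\phi_k$
and
\[
\zeta=K^2\,\frac{a-\phi}{ha}.
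\]
We define three nested sets by conditions on $x$:
\[
\begin{array}{ll}
\mbox{{\it strip} }k: & 0\le\zeta\le K^2/2,\quad\mbox{that is, } a(1-h/2)\le\phi\le a;\\[2pt]
\mbox{{\it corner} }k: & K^{1/4}\le\zeta\le K^{7/4};\\[2pt]
\mbox{{\it core} }k: & K^{1/2}\le\zeta\le K^{3/2}.
\end{array}
\]
Different strips are disjoint because $q<1-h/2$. The first lemma ties $\phi$ to the gap.

\begin{lemma}\label{gap}
The following statements hold on ${\cal W}$.
\begin{itemize}
\item[(a)] In Example I, $\phi\ge0.95$ implies $n\mu\ge10^{-5}$. In Example II, $\phi>0$ implies
$n\mu\ge\phi^2$.
\item[(b)] In strip $k$ we have $\mu\asymp a^2/n$.
\end{itemize}
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

The second lemma is the main estimate. By Lemma \ref{basic}, $\ddot x^\T H\ddot x$ is at most of order
$n^2\mu$ near a central path. In a corner it attains this order at every point of ${\cal W}$, because
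the contribution of the $k$th input outweighs all the others.

\begin{lemma}\label{bend}
If $K$ is large enough, then at every point of ${\cal W}$ in corner $k$,
\[
z_k\asymp1/\zeta,\qquad \ddot x^\T H_0\ddot x\ge n^2\mu/C_K .
\]
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

We now return to positive definite weights.

\begin{lemma}\label{transfer}
There is a constant $C_K'$ with the following property. Let $0<\eta\le\epsilon_0^{C_K'}$. Then
\begin{equation}
\|H_\eta x+c_\eta\|_1\le3K^2n\qquad\mbox{for } -e\le x\le e .
\label{size}
\end{equation}
Moreover, at every point of ${\cal N}_2(2\theta)$ for the problem $(H_\eta,c_\eta)$ with gap
$\mu\ge\epsilon_0$, the conclusions of Lemma \ref{gap} hold. If such a point lies in corner $k$, then
$z_k\asymp1/\zeta$ and $\nu\ge n/C_K$.
\end{lemma}
\begin{proof} Given in Appendix A. \end{proof}

\section{Complexity Analysis}

Let $\eta$ be as in Lemma \ref{transfer}. By Lemma \ref{corrector}, the arcs and corrector segments
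of a run form a continuous curve in ${\cal N}_2(2\theta)$. We call the ends of these pieces
{\it breakpoints}. Suppose that the run reaches a gap of at most $\mu_*$, where
$\epsilon_0\le\mu_*<\mu^0$. We cut the curve at the first point with gap $\mu_*$, so that Lemma
\ref{transfer} applies to all that remains. We say that strip $k$ is {\it crossed} if
$\phi<a(1-h/2)$ at the end of this curve. Recall that $\phi>1$ at its start.

\begin{lemma}\label{noskip}
If $K$ is large enough, the core of every crossed strip contains a breakpoint of the curve.
\end{lemma}
\begin{proof}
By continuity, some part of the curve stays in the core and leads from $\zeta=K^{1/2}$ to
$\zeta=K^{3/2}$. On this part $z_k\gamma_k\asymp\mu\asymp a^2/n$ and $z_k\asymp1/\zeta$. Hence
\[
\max z_k\gtrsim K^{-1/2},\qquad \max\gamma_k\gtrsim K^{3/2}a^2/n,\qquad
\max(z_k\gamma_k)\lesssim a^2/n .
\]
If this part contained no breakpoint, it would lie on a single arc or segment. Lemma \ref{product}
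would then give $K\lesssim1$. \qed
\end{proof}

The curve must therefore stop deep inside each corner. The next lemma shows that a guarded run cannot
leave quickly, even with the help of its correctors.

\begin{lemma}\label{trap}
If $K$ is large enough, a guarded run starts at least $\sqrt n/C_K$ iterations in the corner of every
crossed strip.
\end{lemma}
\begin{proof}
Follow the curve from a breakpoint in the core until $\zeta$ first equals $K^{1/4}$ or $K^{7/4}$.
This happens because the strip is crossed. Since $z_k\asymp1/\zeta$, the values of $\log z_k$ at the
two ends of this part differ by at least $\frac14\log K-C$, where $C$ is absolute.

Let $J$ be the number of arcs that start in this part. Each of them has
$s\le1/\nu\le C_K/n$ by Lemma \ref{transfer}. So Lemma \ref{short} applies, and each arc changes
$\log z_k$ by at most $C_K/\sqrt n$. At most $J+1$ correctors start in this part. Let
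$\delta_1,\delta_2,\ldots$ be the proximities at their starting points. By Lemmas \ref{corrector} and
\ref{short},
\[
\delta_1\le2\theta,\qquad \delta_{j+1}\le\tfrac12\delta_j+C_K/\sqrt n .
\]
Thus $\sum_j\delta_j\le4\theta+2JC_K/\sqrt n$. The correctors together change $\log z_k$ by at most
five times this sum. It follows that
\[
\tfrac14\log K-C\le20\,\theta+C_KJ/\sqrt n .
\]
If $\frac14\log K\ge C+20\theta+1$, then $J\ge\sqrt n/C_K$. \qed
\end{proof}

We now fix $K$ so that Lemmas \ref{bend}, \ref{noskip}, and \ref{trap} hold. From here on all constants
are absolute. By (\ref{size}), a run can stop only when
\begin{equation}
\mu\le3K^2n\epsilon .
\label{stop}
\end{equation}
Taking $x=0$ in (\ref{size}) also shows that $4\le\mu^0\le n^3$ for large $n$.

\begin{theorem}\label{servo}
There is an absolute constant $C$ such that the following holds for Example I with $n\ge C$,
$0<\eta\le n^{-C}$, and $0<\epsilon\le n^{-3}$. Every guarded run that stops has at least $n/C$
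iterates whose gaps lie in $[1/(Cn),\,C/n]$. In particular, the implemented algorithm needs at least
$n/C$ iterations.
\end{theorem}
\begin{proof}
Take $\mu_*=3K^2n^{-2}$, which the run reaches by (\ref{stop}). For large $n$ we have
$n\mu_*<10^{-5}$, so $\phi<0.95$ at the end of the curve by Lemmas \ref{gap}(a) and \ref{transfer}.
For $k\in{\cal K}$ we have $a\ge\exp(-1/25)>0.96$, so every strip is crossed. There are at least
$\sqrt n/(25K)$ strips, and they are disjoint. Lemma \ref{trap} gives the number of iterates, and
Lemmas \ref{gap}(b) and \ref{transfer} give their gaps. \qed
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for Example II with $n\ge C$,
$0<\eta\le\exp(-C\sqrt n)$, and $\exp(-\sqrt n)\le\epsilon\le n^{-3}$.
\begin{itemize}
\item[(a)] Every guarded run, and in particular the implemented algorithm, needs at least
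$n\log(1/\epsilon)/C$ iterations.
\item[(b)] Every run needs at least $\sqrt n\log(1/\epsilon)/C$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that the run stops. Take $\mu_*=3K^2n\epsilon$. Since $n^2\epsilon\le\epsilon^{1/3}$,
Lemmas \ref{gap}(a) and \ref{transfer} show that, at the end of the curve,
\[
\phi\le\sqrt{n\mu_*}\le2K\epsilon^{1/6}<\tfrac12\epsilon^{1/7}.
\]
Every even $k$ with $0\le k\le\log(1/\epsilon)/(7h)$ has $a\ge\epsilon^{1/7}$. It belongs to
${\cal K}$ because $\log(1/\epsilon)\le\sqrt n$. Hence at least
$\sqrt n\log(1/\epsilon)/(14K)$ disjoint strips are crossed. Part (a) follows from Lemma \ref{trap}.
Part (b) follows from Lemma \ref{noskip}, since each iteration creates two breakpoints and the
starting point lies in no strip. \qed
\end{proof}

Example II has $\mu^0\le n^3\le1/\epsilon$, which is the normalization used for the complexity bound in
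\cite[Section 6]{yang13}. Theorems \ref{upper} and \ref{main} therefore give the exact order.

\begin{corollary}\label{exact}
Let $n$ be large, $\exp(-\sqrt n)\le\epsilon\le n^{-3}$, and $0<\sigma\le\epsilon/2$. The largest
number of iterations of the implemented algorithm over all problems (\ref{QP}) with
$\mu^0\le1/\epsilon$ is $\Theta(n\log(1/\epsilon))$. The same is true over those problems that come
from a constrained LQR design with one input and four states.
\end{corollary}

\begin{remark}
The complexity theorem of \cite{yang13} is stated for the fixed step $s=\theta/\sqrt n$, and our results
do not contradict it. With that step and $\epsilon=n^{-3}$, both examples are solved in
$O(\sqrt n\log n)$ iterations. The implemented algorithm needs $\Omega(n)$ iterations on Example I and
$\Omega(n\log n)$ on Example II.
\end{remark}

\section{Implementation Issues}

The loss is caused by the estimate (\ref{cert}). With $\varkappa=1-\cos\alpha\le s^2$, the exact gap is
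\[
\mu(\alpha)=\mu(1-s)+\frac1{2n}\Bigl((\ddot x^\T H\ddot x-\dot x^\T H\dot x)\varkappa^2
-2\,\dot x^\T H\ddot x\,s\varkappa\Bigr)
\]
by \cite[Lemma 5.5]{yang13}. The last term is of third order in $s$, but (\ref{cert}) pays for it with
the second-order term $\nu s^2$. If we instead use
$2|\dot x^\T H\ddot x|s\varkappa\le\dot x^\T H\dot x\,s^2+\ddot x^\T H\ddot x\,\varkappa^2$, we obtain
$\mu(\alpha)\le\mu(1-s+s^2/4+2\nu s^4)$. Since $\nu\le n/3$, steps up to order $n^{-1/3}$ still reduce
the gap, although $s_3$ can be of order $1/n$. The simplest repair is to replace (\ref{rule}) by
\begin{equation}
s=\min\bigl\{s_1,\ s_2,\ \max\{s_3,\theta/\sqrt n\}\bigr\}.
\label{repair}
\end{equation}

\begin{theorem}\label{fixed}
If $\sigma\le\epsilon/2$, Algorithm \ref{algo} with the step size (\ref{repair}) stops after at most
$\lceil55\sqrt n\log(\mu^0/\epsilon)\rceil$ iterations on every problem (\ref{QP}).
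\end{theorem}
\begin{proof}
The step is permitted because $s\le\min\{s_1,s_2\}$. Since $s_1\ge0.4$ and $s_2\ge\theta/\sqrt n$, we
have $s\ge\theta/\sqrt n$. If equality holds, \cite[Lemma 5.13]{yang13} states that
$\mu^+\le(1-0.0185/\sqrt n)\mu$. Otherwise $s\le s_3$, and (\ref{descent}) gives
$\mu^+\le(1-0.065/\sqrt n)\mu$. The bound follows in either case. \qed
\end{proof}

By Theorem \ref{main}(b), in the range of $\epsilon$ considered there, no other choice of the angles in
Algorithm \ref{algo} improves this bound by more than a constant factor.

\section{Conclusions}

Under the conditions of Corollary \ref{exact}, the implemented arc-search algorithm of \cite{yang13} has
worst-case complexity $\Theta(n\log(1/\epsilon))$, and the best step size rule for the same arcs and
neighborhood has complexity $\Theta(\sqrt n\log(1/\epsilon))$. Both orders are attained by a
single-input plant with four states. An implementation whose iteration bound is to serve as a
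certificate should therefore use a floor on the step size, such as (\ref{repair}). Our lower bounds are
asymptotic, their constants are not optimized, and we have made no numerical tests. We have not
determined whether the slow behavior also occurs when $A$, $B$, $P$, $Q$, and $R$ are all held fixed as
the horizon grows.

\section{Appendix A: Proofs of Technical Lemmas}

\noindent{\it Proof of Lemma \ref{corrector}:}\\
At parameter $t\in[0,1]$ on the segment, the vector of products is
\[
(1-t)\,p\circ\omega+t\mu e+t^2\Delta p\circ\Delta\omega .
\]
By Lemma \ref{basic}, its mean lies between $\mu$ and
$\mu\bigl(1+\frac{\delta^2}{8n(1-\delta)}\bigr)\le(1+0.03/n)\mu$. Also
$\|\Delta p\circ\Delta\omega\|\le2^{-3/2}\delta^2\mu/(1-\delta)\le\delta\mu/4$. Subtracting the mean
from a vector does not increase its norm, so the proximity is at most $(1-t)\delta+t^2\delta/4$.
Finally, all entries of $\Delta p/p$ and $\Delta\omega/\omega$ are at most
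$\delta/(1-\delta)<0.62$ in absolute value. This gives positivity, and
$|\log(1+t\Delta p_j/p_j)|\le\delta/(1-2\delta)\le5\delta$. \qed

\vspace{0.2in}
\noindent{\it Proof of Lemma \ref{short}:}\\
By Lemma \ref{basic}, $\dot p/p$ and $\dot\omega/\omega$ have norm $O(\sqrt n)$, while $\ddot p/p$ and
$\ddot\omega/\omega$ have norm $O(n)$. With $\varkappa=1-\cos\alpha\le s^2$, the relative change of $p_j$
along the arc is $O(s\sqrt n+s^2n)$. This proves the first claim. From (\ref{newton}) and
$s^2-2\varkappa=-\varkappa^2$, the vector of products at the end of the arc is
\[
(1-s)\,p\circ\omega+\varkappa^2(\ddot p\circ\ddot\omega-\dot p\circ\dot\omega)
-s\varkappa(\dot p\circ\ddot\omega+\ddot p\circ\dot\omega).
\]
The last two terms have norm $O(\mu(s^4n^2+s^3n^{3/2}))=O(\mu s\sqrt n)$. Hence the new gap is at least
$\mu/2$, and the new proximity is at most $2\delta+O(s\sqrt n)$. \qed

\vspace{0.2in}
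\noindent{\it Estimates shared by Lemmas \ref{gap} and \ref{bend}:}\\
Take a point of ${\cal W}$, and put
\[
m_i=\max\{\lambda_i,\gamma_i\},\qquad t_i=|\ell_i|/m_i .
\]
One of $y_i,z_i$ is at most $1$ and the other is at least $1$. Therefore $m_i\ge\mu/2$ and
$\min\{\lambda_i,\gamma_i\}\le3\mu/2$. Since $\gamma_i-\lambda_i=g_i$ and all products are comparable
to $\mu$,
\begin{equation}
m_i\asymp\mu+|g_i|,\qquad D_i\asymp m_i^2/\mu,\qquad |\Theta_i|\lesssim m_i^3/\mu^2 .
\label{local}
\end{equation}

Now let the point lie in strip $k$. We claim that $1/2\le\xi_2\le3$. In Example II this holds on the
whole box. In Example I, $\phi\le1$ gives
\begin{equation}
\tfrac12+he^\T y\le\xi_2\le\frac h{1-q}\le\tfrac32 .
\label{exI}
\end{equation}
Consequently $\xi=\xi_2(-\phi,1)^\T$, and (\ref{grad}) and (\ref{local}) give
\begin{equation}
t_i\asymp\frac1{|\phi-\phi_i|+\mu/|\ell_i|}.
\label{ti}
\end{equation}
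The formulas for $\phi_i$ and the bounds $a(1-h/2)\le\phi\le a$ imply three facts.
\begin{itemize}
\item For $i\ne k$ we have $|\phi-\phi_i|\gtrsim a\min\{1,h|i-k|\}$.
\item If $i\ne k$ and $\phi_i>\phi$, then $i<k$ and $\phi_i-\phi\ge ah(k-i)$.
\item The set ${\cal H}$ of odd indices $i\ge n/2$ has at least $n/5$ elements. For $i\in{\cal H}$ we
have $|\ell_i|\ge h$, $|\phi_i|\le1/2$, and $\phi-\phi_i\asymp a$.
\end{itemize}
By the first fact, $t_i\lesssim a^{-1}\bigl(1+1/(h|i-k|)\bigr)$ for $i\ne k$. For large $n$ we have
$(\log n)/h\le n$ and $h^{-2}\le n\le h^{-3}$. Summation gives
\begin{equation}
\sum_{i\ne k}t_i\lesssim\frac na,\qquad
\sum_{i\ne k}t_i^2\lesssim\frac n{a^2},\qquad
\sum_{i\ne k}t_i^3\lesssim\frac1{(ha)^3}.
\label{sums}
\end{equation}
By the second fact,
\begin{equation}
\sum_{i\ne k,\ \phi_i>\phi}t_i\lesssim\frac{\log n}{ha}.
\label{above}
\end{equation}

\vspace{0.1in}
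\noindent{\it Proof of Lemma \ref{gap}:}\\
(a) Consider Example I with $\phi\ge0.95$. If $q^i\le0.9$, then
\[
g_i=h(\xi_1+q^i\xi_2)\le h\max\{\xi_2,1/4\}(q^i-\phi)\le-h/80 .
\]
So $\lambda_i\ge h/80$ and $hy_i\le120\mu$. There are at most $1+\log(10/9)/h$ other indices. Hence
$he^\T y\le2h+0.211+120\,n\mu$. Suppose that $n\mu<10^{-5}$. Then $he^\T y\le0.22$ for large $n$.
Since $d^\T e\to1$, we get $\xi_2\ge d^\T e-he^\T y\ge0.77$. This yields
$\phi\le0.72/0.77<0.95$, a contradiction.

In Example II we have $\xi_2\ge1$ and
\begin{equation}
\phi\,\xi_2=\sum_{i\ {\rm odd}}|\ell_i|z_i-\sum_{i\ {\rm even}}\ell_iz_i .
\label{balance}
\end{equation}
If $\phi>0$ and $i$ is odd, then $\gamma_i\ge g_i\ge\phi|\ell_i|$, so $|\ell_i|z_i\le3\mu/(2\phi)$.
There are at most $n/2$ odd indices, and (\ref{balance}) gives $\phi^2\le n\mu$.

(b) In strip $k$, part (a) gives $\mu\gtrsim a^2/n$. For the reverse inequality, put
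$S=\sum_{i\in{\cal H}}|\ell_i|\min\{y_i,z_i\}$. Both $y_i$ and $z_i$ are at least $\mu/(2m_i)$, so
(\ref{ti}) gives
\[
S\gtrsim\frac{n\mu}{a+\mu/h}.
\]
In Example I, (\ref{exI}) gives $S\le1\lesssim a$. In Example II, (\ref{balance}) gives
$S\le3a+\sum_{i\ {\rm even}}\ell_iz_i$. The even indices $i\ge k$ contribute $O(a)$ because $z_i\le2$.
The even indices $i<k$ contribute $O(1)$ for the same reason. They also have $\gamma_i=m_i$, so that
$\ell_iz_i\lesssim\mu t_i$, and (\ref{above}) applies to them. Thus, in both examples,
\[
\frac{n\mu}{a+\mu/h}\lesssim a+\min\Bigl\{1,\frac{\mu\log n}{ha}\Bigr\}.
\]
If $\mu/h\ge a$, the left side is at least $nh/2$, which is impossible for large $n$. Hence
$n\mu/a\lesssim a+\mu(\log n)/(ha)$. Since $(\log n)/h=o(n)$, we obtain $\mu\lesssim a^2/n$. \qed

\vspace{0.2in}
\noindent{\it Proof of Lemma \ref{bend}:}\\
We use $\mu\asymp a^2/n$ and $h^2n=K^2$ throughout.

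{\it The $k$th input.} In both examples $\ell_k\asymp ha$. By (\ref{grad}),
$g_k\asymp(ha)^2\zeta/K^2\asymp\mu\zeta$. Hence $\gamma_k=m_k\asymp\mu\zeta$ and $\lambda_k\le3\mu/2$.
This gives $z_k\asymp1/\zeta$ and $t_k\asymp K^2/(ha\zeta)$. In the corner, for large $K$, it follows that
\begin{equation}
\frac{K^{1/4}}{ha}\lesssim t_k\lesssim\frac{K^2}{ha},\qquad
\Theta_k=\frac{\gamma_k^3}{(\gamma_kz_k)^2}-\frac{\lambda_k^3}{(\lambda_ky_k)^2}
\gtrsim\frac{m_k^3}{\mu^2}.
\label{kth}
\end{equation}

{\it The first derivative.} Put $w_i=\ell_i^2/D_i$ and
\[
G=LD^{-1}L^\T=\sum_iw_i\,(1,\phi_i)^\T(1,\phi_i).
\]
By (\ref{local}) and (\ref{ti}), $w_i\asymp\mu t_i^2$ and $w_i|\phi-\phi_i|\lesssim\mu t_i$. From
(\ref{sums}) and (\ref{kth}) we get
\begin{equation}
\sum_iw_i\lesssim K^2,\qquad \|I+G\|\lesssim K^2,\qquad \sum_iw_i|\phi-\phi_i|\lesssim a .
\label{wsum}
\end{equation}
Let $v=\xi-L\dot x$. The first equation of (\ref{reduced}) reads $D\dot x=L^\T v$. Therefore
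$L\dot x=Gv$ and $v=(I+G)^{-1}\xi$. In particular $|v_2|\le\|\xi\|\lesssim1$. With $b=v_1+\phi v_2$,
\begin{equation}
\dot x_i=\frac{\ell_i}{D_i}\bigl(b+v_2(\phi_i-\phi)\bigr).
\label{xdot}
\end{equation}
The adjugate of $I+G$ is $I+\sum_iw_i(-\phi_i,1)^\T(-\phi_i,1)$. Since $\xi=\xi_2(-\phi,1)^\T$, we find
\[
b=\frac{\xi_2}{\det(I+G)}\sum_iw_i(\phi-\phi_i)(1+\phi\phi_i).
\]
Here $0\le1+\phi\phi_i\le2$, so the sum is $O(a)$ by (\ref{wsum}). For $i\in{\cal H}$ we have
$\mu/|\ell_i|=o(a)$ and hence $t_i\asymp1/a$. These indices contribute at least a constant times
$n\mu/a\asymp a$. A term can be negative only if $\phi_i>\phi$. By (\ref{above}) and (\ref{kth}), such
terms total $O\bigl(\mu(K^2+\log n)/(ha)\bigr)=o(a)$. The sum is therefore comparable to $a$. Since
$1\le\det(I+G)\lesssim K^4$, and using (\ref{wsum}) and (\ref{xdot}), we conclude that
\begin{equation}
a/K^4\lesssim b\lesssim a,\qquad |\ell^\T\dot x|\lesssim K^2a .
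\label{bbound}
\end{equation}

{\it The second derivative.} Multiply the second equation of (\ref{reduced}) by $LD^{-1}$ and take the
first component. By (\ref{xdot}),
\begin{equation}
\bigl[(I+G)L\ddot x\bigr]_1=-2\ell^\T\dot x+2\sum_iT_i,\qquad
T_i=\frac{\ell_i^3\Theta_i}{D_i^3}\bigl(b+v_2(\phi_i-\phi)\bigr)^2 .
\label{second}
\end{equation}
By (\ref{local}) and (\ref{ti}), $|T_i|\lesssim\mu t_i^3b^2+\mu t_i$. So (\ref{sums}) gives
\[
\sum_{i\ne k}|T_i|\lesssim\frac{\mu b^2}{(ha)^3}+a .
\]
For $i=k$ we have $|v_2(\phi_k-\phi)|\lesssim ha$, so this quantity is at most $b/2$ for large $n$.
Then (\ref{kth}) gives
\[
T_k\gtrsim\mu t_k^3b^2\gtrsim K^{3/4}\frac{\mu b^2}{(ha)^3}.
\]
By (\ref{bbound}), $\mu b^2/(ha)^3\gtrsim a\sqrt n/K^{11}$, which exceeds any fixed multiple of $K^2a$
for large $n$. Hence, if $K$ is large enough, $T_k$ dominates the right side of (\ref{second}), and that
side is at least $a\sqrt n/C_K$. By (\ref{wsum}), $\|L\ddot x\|\ge a\sqrt n/C_K$. Finally,
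$\ddot x^\T H_0\ddot x=\|L\ddot x\|^2$ and $a^2\asymp n\mu$. \qed

\vspace{0.2in}
\noindent{\it Proof of Lemma \ref{transfer}:}\\
We have $\|A\|\le1$, $\|B\|\le1$, $n\le1/\epsilon_0$, and $\|{\bf x}_0\|\le\epsilon_0^{-3K}$.
The cost is affine in $\eta$. Hence, on the box,
\[
\|H_\eta-H_0\|+\|r\|\le\eta\,\epsilon_0^{-C_K},\qquad\mbox{where } r=H_\eta x+c_\eta-g .
\]
By the choice of $C_K'$, this can be made smaller than any prescribed power of $\epsilon_0$.
In both examples $\|\ell\|_1\le hn+O(1)$, $|\xi_1|\le2hn+O(1)$, and $|\xi_2|\,\|d\|_1=O(1)$. So
$\|g\|_1\le(2+o(1))K^2n$, and (\ref{size}) follows.

Take a point of ${\cal N}_2(2\theta)$ with gap $\mu\ge\epsilon_0$. Its products lie in
$[0.62\mu,1.38\mu]$. Put $\tilde\omega=(\lambda,\gamma-r)$. This changes each product by at most
$2\|r\|\le0.12\,\epsilon_0$, and it makes the point feasible for the limit problem. Thus
$(x,p,\tilde\omega,\mu)\in{\cal W}$. All conclusions of Lemmas \ref{gap} and \ref{bend} that involve
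only $x$ and $\mu$ carry over.

It remains to bound $\nu$ in a corner. For fixed $p$, the equations (\ref{reduced}) define
$\Psi(H,\omega)=\ddot x^\T H\ddot x$ for all $H\ge0$ and $\omega>0$. Consider the segment from
$(H_0,\tilde\omega)$ to $(H_\eta,\omega)$. On it the products stay in $[\mu/2,3\mu/2]$, so
$H+D\ge(\mu/2)I$. In a strip $\mu\lesssim1$ and $|g_i|\lesssim1$. Hence on this segment
$\omega_j\lesssim1$, $1/p_j\lesssim1/\mu$, and $\|H\|\le n$. The function $\Psi$ is obtained from these
quantities by a fixed number of sums, matrix products, element-wise products, and multiplications by
$(H+D)^{-1}$. Since $n$ and $1/\mu$ are at most $1/\epsilon_0$, it is Lipschitz on the segment with a
constant $\epsilon_0^{-C}$, where $C$ is absolute. For large $C_K'$ its two end values differ by at most
$\epsilon_0\le\mu$. Lemma \ref{bend} now gives
$\ddot x^\T H_\eta\ddot x\ge n^2\mu/C_K-\mu$, and so $\nu\ge n/C_K$ after enlarging $C_K$. \qed

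\end{document}
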